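\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\title{The Value of Communication for Frequency Regulation and Economic Dispatch Under Ramp-Limited Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the narrowest frequency band that a power grid can hold while staying within a bounded distance of the economic dispatch, when the loads vary arbitrarily subject to ramp limits. The model has swing dynamics, DC power flow, quadratic costs, and an unconstrained controllable injection at every bus. We allow all deterministic causal controllers with exact frequency measurements, known grid parameters, and a common clock. For a connected communication network, the band is given by an explicit formula. We prove that, on every grid, removing all communication widens the band by a factor of at most four. The factor is at least two on some grids. It is exactly one on all sufficiently large grids with bounded degrees and bounded ratios of susceptances and of ramp limits.

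Under partial communication, we bound the band from both sides, and determine it for radial grids with equal ramp limits and links along the lines. Once the communication network is disconnected, no linear controller meets both objectives for any band. Our controller signals through the grid, using a number of time slots that is exponential in the number of buses.
\end{abstract}

\section{Introduction}
Renewable generation and large electronic loads keep the net demand of a power grid in constant motion. Operators cannot predict this motion exactly, but they can often bound its speed, and several now impose ramp limits on large loads \cite{zahedi}. The controllable generators must follow the demand with two objectives. Frequency regulation keeps every bus close to the nominal frequency. Economic dispatch divides the demand so that all generators have the same marginal cost.

The standard ways of meeting both objectives rely on communication. A control center may broadcast a common signal \cite{gather}, or neighboring generators may average their marginal costs over a connected communication network \cite{hierarchy,zhao}. Line flow measurements can replace one failed link of such a network \cite{paran}.

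Controllers that use only the local frequency come with tradeoffs. The leaky integral controller equalizes the marginal costs, and leaves a frequency error \cite{leaky}. Zhang and Modiano \cite{zm} showed that a pure integral controller, with gains inversely proportional to the cost coefficients, restores the frequency after a step change in load at nearly optimal cost. Its cost gap shrinks with the gain, but so does its speed. They also found that communication matters most across lines of small susceptance. Prices computed from frequency measurements were studied more recently in \cite{liu}. These works analyze particular controllers. They leave open how much of the loss is due to the controller, and how much is due to the missing communication.

A controller can also send information through the plant itself, an idea that goes back to Witsenhausen \cite{wits} and has been applied to parallel inverters \cite{tuladhar}. The closest work on signaling is by Angjelichinoski \emph{et al.} \cite{talk}, who solve the economic dispatch of a direct current microgrid by perturbing droop parameters. They assume that the loads stay fixed during a training period. If the loads keep moving and the frequency band is narrow, the loads can cancel or imitate a signal. There are then grids on which no single bus can reliably deliver one bit to any other bus.

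In this paper, we compare the best controller without communication to the best controller with it, in the model of \cite{zm} with ramp-limited loads. The measure is the narrowest frequency band in which the dispatch error can be kept bounded. It plays the role that the capacity region plays in network control \cite{te}. We prove that communication improves this band by a factor of at most four, regardless of the size, topology, and parameters of the grid. The reason is that a grid strong enough to carry the load ramps is also strong enough to carry an approximate median of the marginal costs, even when it cannot carry individual messages. The factor is at least two on some grids, and is one when the diameter is large compared to the degrees and the spread of the parameters. In contrast, linear controllers fail for every band when communication is disconnected. The results are for deterministic controllers and worst-case loads, and the constructions assume exact measurements, known parameters, and a common clock.

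Section \ref{sc:model} defines the model. Section \ref{sc:dec} proves the factor of four. Section \ref{sc:comm} treats partial communication and identifies links that matter. Section \ref{sc:linear} shows why integral control cannot attain these bands. Section \ref{sc:ex} gives examples, and Section \ref{sc:concl} closes with open questions.

\section{Model}\label{sc:model}
The grid is a connected graph $G(V,E)$ with $n\ge2$ buses. Line $(j,k)$ has susceptance $B_{jk}>0$, and $B_{jk}=0$ if there is no such line. Let $L$ be the Laplacian, $(L\theta)_j=\sum_k B_{jk}(\theta_j-\theta_k)$, and let $L^+$ be its pseudo-inverse. For $S\subseteq V$ and $x\in\R^n$, we write $\bar S=V\setminus S$, $x(S)=\sum_{j\in S}x_j$, $B(j,S)=\sum_{k\in S}B_{jk}$, and $\osc x=\max_jx_j-\min_jx_j$. Sets used as subscripts select subvectors and submatrices.

The phase angle $\theta_j$, frequency $\omega_j$, unadjustable injection $p_j$, and controllable injection $u_j$ are deviations from an optimal steady state, in which the grid rests at time zero. They satisfy
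\begin{equation}\label{eq:swing}
M_j\dot\omega_j+D_j\omega_j=p_j+u_j-(L\theta)_j,\qquad \dot\theta_j=\omega_j,
\end{equation}
where $D_j>0$ and $M_j\ge0$. A load bus has $M_j=0$. We impose no generation or line capacity limits.

Each bus has a ramp limit $\rho_j>0$. A vector $r$ is a \emph{ramp} if $|r_j|\le\rho_j$ for all $j$. A load $p(\cdot)$ is \emph{admissible} if it is Lipschitz, $p(0)=0$, and $\dot p(t)$ is a ramp for almost every $t$.

The generation cost is $\sum_j a_ju_j^2/2$ with $a_j>0$. We scale it so that the weights $\alpha_j=1/a_j$ sum to one. The economic dispatch minimizes the cost subject to $\one^\top(p+u)=0$. It equals $u^*=\lambda\alpha$, where $\lambda=-\one^\top p$ is the common marginal cost. The \emph{dispatch error} is
$$\Err(t)=\frac12\sum_j a_j\big(u_j(t)-u_j^*(t)\big)^2 .$$
It equals the excess cost whenever $u$ balances the load.

A communication network $G'$ on $V$ divides the buses into connected components. We call a nonempty union of components \emph{closed}. A \emph{controller} assigns to each component $Q$ a deterministic causal map from $\omega_Q$ to $u_Q$. The map may be nonlinear, and may depend on time and on all the parameters above.

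We require only that the closed loop be well posed, in the following sense. For every closed $S$, Eq.~(\ref{eq:swing}) for $j\in S$, with $\theta_{\bar S}\equiv0$, has a unique solution on $[0,\infty)$ whenever $\dot p_S=F(t,\omega_S)$ and $F$ is bounded, measurable in $t$, and Lipschitz in $\omega_S$. This holds for all sampled-data controllers, and for controllers whose output is part of the state of a Lipschitz differential equation.

A band $\delta>0$ is \emph{feasible} if there are a controller and a constant $C$ such that every admissible load gives
$$|\omega_j(t)|\le\delta,\qquad \Err(t)\le C,\qquad\forall j\in V,\ t\ge0.$$
Let $\delta^*(G')$ be the infimum of the feasible bands.

For $r\in\R^n$, let $\phi(r)$ be the unique solution of
\begin{equation}\label{eq:phi}
L\phi=r-(\one^\top r)\alpha,\qquad \alpha^\top\phi=0 .
\end{equation}
These are the angles that carry the injection $r$ under economic dispatch. With $\one_i$ denoting the $i$-th unit vector, define
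\begin{align}
\delta_c&=\frac12\max_{\text{ramps }r}\osc\phi(r)\label{eq:dc}\\
&=\frac12\max_{i,j}\sum_l\rho_l\big|(\one_i-\one_j)^\top L^+(\one_l-\alpha)\big| .\nonumber
\end{align}
Since $\alpha^\top\phi=0$, every ramp satisfies $\|\phi(r)\|_\infty\le2\delta_c$.

\section{Decentralized control}\label{sc:dec}
Our main result compares every communication network, including the one with no links, to a connected one.

\begin{theorem}\label{th:main}
In the model of Section \ref{sc:model}, for every grid and every communication network $G'$,
$$\delta_c\le\delta^*(G')\le4\delta_c .$$
If $G'$ is connected, then $\delta^*(G')=\delta_c$.
\end{theorem}

\begin{remark}
The lower bound holds even for a central controller that knows the loads in advance. Section \ref{sc:ex} shows that the constant 4 cannot be replaced by any number below 2. We do not determine the best constant.
\end{remark}

\begin{remark}
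Admissible loads have unlimited range, but the theorem also describes slow loads of fixed range. Multiply $\rho$ and $\delta$ by a small $\kappa$. If $\delta>\delta^*$, a rescaled controller keeps $\Err\le\kappa^2C$, however far the loads move. If $\delta$ is below one of our lower bounds on $\delta^*$, the proofs force $\|u-u^*\|_\infty$ to reach $\kappa(ct-C_0)$ by time $t+1$, with $c>0$ and $C_0$ independent of the controller. At $t=1/\kappa$ the loads have moved a bounded distance, and this error does not vanish as $\kappa\to0$.
\end{remark}

\begin{remark}
The theorem states what is achievable. Our controller spends exponentially many slots in $n$ on signaling, and its error bound $C$ is correspondingly large. It is not meant to be deployed as it stands.
\end{remark}

We first explain what the loads can hide. We then build a signaling procedure, and use it to prove the theorem.

\subsection{Preliminary and intuition}
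Let $q=L\theta-p$ and $e=q-(\one^\top q)\alpha$. Since $\one^\top q=\lambda$, Eqs.~(\ref{eq:swing}) and (\ref{eq:phi}) give
\begin{align}
e&=L\big(\theta-\phi(p)\big),\label{eq:inv}\\
u_j-u_j^*&=e_j+M_j\dot\omega_j+D_j\omega_j.\label{eq:ue}
\end{align}
Suppose that the load is admissible and the frequencies stay in the band $\delta$. Then $\dot e$ is bounded, by Eq.~(\ref{eq:inv}). Averaging Eq.~(\ref{eq:ue}) over $[t,t+1]$ yields
\begin{equation}\label{eq:ebound}
\|e(t)\|_\infty\le\sup_{[t,t+1]}\|u-u^*\|_\infty+C_0,
\end{equation}
where $C_0$ depends only on $\delta$ and the model parameters. Therefore, a feasible band requires $e$ to be bounded.

Bus $j$ sees its neighbors only through the sum $p_j+\sum_kB_{jk}\theta_k$. Its own load can therefore cancel the effect of a set of neighbors that is weakly connected to it. We call a set $S$ \emph{deaf} for the band $\delta$ if it is closed and
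\begin{equation}\label{eq:deaf}
\delta B(j,\bar S)\le\rho_j,\qquad\forall j\in S .
\end{equation}
The set $V$ is always deaf. Deaf sets are a weighted version of the sets used to define robust graphs in resilient consensus \cite{leblanc,vaidya}. The next lemma connects them to the ability of the grid to carry power.

\begin{lemma}\label{lm:cut}
For every nonempty $S\ne V$,
\begin{equation}\label{eq:cut}
\alpha(\bar S)\rho(S)+\alpha(S)\rho(\bar S)\le2\delta_c\sum_{j\in S}B(j,\bar S).
\end{equation}
Every deaf set satisfies $\alpha(\bar S)\le2\delta_c/\delta$.
\end{lemma}
\begin{proof}
Let $r=\rho$ on $S$ and $r=-\rho$ on $\bar S$, and sum the first equation in (\ref{eq:phi}) over $S$. Its right side sums to the left side of (\ref{eq:cut}). Its left side sums to $\sum_{j\in S,k\in\bar S}B_{jk}(\phi_j-\phi_k)$, and each difference is at most $2\delta_c$. This proves (\ref{eq:cut}). If $S$ is deaf, the right side of (\ref{eq:cut}) is at most $2\delta_c\rho(S)/\delta$.
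\end{proof}

If $\delta>4\delta_c$, every deaf set thus has more than half of the weight $\alpha$. The loads may still hide a minority of the buses, so the average marginal cost $\lambda$ cannot be learned in general. However, the buses can agree on a price between the weighted quartiles of their marginal costs. A saturated droop control around such a price turns out to be enough.

\subsection{Reduction to a slotted model}
In the \emph{slotted model}, bus $j$ chooses a command $s_j(k)\in[-\delta,\delta]$ in slot $k=0,1,\dots$, and
\begin{equation}\label{eq:slot}
q(k+1)=q(k)+Ls(k)-r(k),\qquad q(0)=0,
\end{equation}
where $r(k)$ is an arbitrary ramp. A \emph{strategy} determines $s_j(k)$ from the values $q_i(0),\dots,q_i(k)$ at the buses $i$ in the component of $j$. Eq.~(\ref{eq:slot}) implies
\begin{equation}\label{eq:slote}
e(k+1)=e(k)+L\big(s(k)-\phi(r(k))\big).
\end{equation}

\begin{lemma}\label{lm:slot}
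If a strategy with commands in $[-\delta,\delta]$ keeps $e$ bounded, uniformly over all ramp sequences, then $\delta^*(G')\le\delta$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and let $\delta'=(1+\eta)\delta$. By scaling, there is a strategy with commands in $[-\delta',\delta']$ that tolerates $|r_j|\le(1+\eta)\rho_j$. Let it command zero on histories that cannot occur.

In the swing model, $q_j$ is continuous and equals $u_j-M_j\dot\omega_j-D_j\omega_j$ almost everywhere. Bus $j$ therefore knows $q_j(t)$ from its own past, and the buses can run the strategy at integer times. Let $1/\sigma$ be a large integer. Let the reference $\nu_j(t)$ move linearly from $s_j(k-1)$ to $s_j(k)$ on $[k,k+\sigma]$ and stay constant until $k+1$, where $s(-1)=0$. Apply the sampled-data control
$$u_j(t)=q_j(\sigma\lfloor t/\sigma\rfloor)+M_j\dot\nu_j(t)+D_j\nu_j(t).$$
The tracking error $\xi=\omega-\nu$ starts at zero and satisfies
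$$M_j\dot\xi_j+D_j\xi_j=q_j(\sigma\lfloor t/\sigma\rfloor)-q_j(t).$$
As long as $\|\xi\|_\infty\le1$, we have $|\dot q_j|\le K_j$, where $K_j=2(\delta'+1)L_{jj}+\rho_j$. It follows that $|\xi_j|\le K_j\sigma/D_j$. Each $\xi_j$ is continuous, except for resets to zero when $M_j=0$. For small $\sigma$, the norm of $\xi$ therefore never reaches 1, and the bound holds at all times.

Consequently, $|\omega_j|\le\delta'+O(\sigma)$, and the average of $\omega$ over slot $k$ is $s(k)+O(\sigma)$. Integrating $\dot q=L\omega-\dot p$ over the slot gives Eq.~(\ref{eq:slot}) with $|r_j|\le\rho_j+O(\sigma)$. Fix $\sigma$ so small that $|r_j|\le(1+\eta)\rho_j$ and $|\omega_j|\le\delta'+\eta$. Then $e$ is uniformly bounded at integer times, and hence at all times. Moreover,
$$|u_j-q_j|\le K_j\sigma+2\delta'M_j/\sigma+\delta'D_j .$$
Since $u-u^*=e+(u-q)$, the band $\delta'+\eta$ is feasible. Let $\eta\to0$.
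\end{proof}

\subsection{Signaling through the grid}
The next two lemmas are set in the slotted model and hold for all ramp sequences. A single bus may be too weak to be heard. The buses therefore test every hypothesis about their joint data, and all those who know a hypothesis to be false object at the same time.

\begin{lemma}\label{lm:list}
Suppose that each bus $j$ has stored a number $x_j$, and that a bound $\osc x\le R$ is known. Let $\epsilon>0$ and $\hat x_j=\epsilon\lfloor x_j/\epsilon\rfloor$. In a number of slots that depends only on $n,R,\epsilon$, each bus $j$ can compute a finite list $H_j\subset\R^n$ such that

1) $\hat x\in H_j$;

2) every $y\in H_j$ agrees with $\hat x$ on some deaf set.
\end{lemma}
\begin{proof}
Let $K=\lceil R/\epsilon\rceil$. The integers $\lfloor x_j/\epsilon\rfloor$ differ by at most $K$. Call the residue of $\lfloor x_j/\epsilon\rfloor$ modulo $2K+1$ the label of bus $j$. A hypothesis is a vector of $n$ labels. The buses test all $(2K+1)^n$ hypotheses in a fixed order, using $n$ slots for each.

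At the start of a test, a component \emph{objects} if the hypothesis misstates the label of one of its buses. In each slot, the buses of objecting components command $-\delta$, and the others command $\delta$. Let $S$ be the set of buses that do not object. By Eq.~(\ref{eq:slot}), a bus $j\in S$ observes the increment
$$q_j(k+1)-q_j(k)=2\delta B(j,\bar S)-r_j(k).$$
If the increment exceeds $\rho_j$, its component objects for the rest of the test. A bus \emph{accepts} the hypothesis if it still does not object after the $n$ slots.

For the true hypothesis, $S=V$ and no increment exceeds $\rho_j$. Every bus accepts it.

Now suppose that some bus accepts a hypothesis. During that test, $S$ never grows and never becomes empty. It is therefore unchanged by at least one of the $n$ slots. In that slot, every $j\in S$ has $2\delta B(j,\bar S)\le\rho_j+r_j(k)\le2\rho_j$. Thus $S$ is deaf, and the hypothesis is correct on $S$.

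Finally, bus $j$ replaces each label of each accepted hypothesis by the unique integer with that residue within distance $K$ of $\lfloor x_j/\epsilon\rfloor$, and multiplies by $\epsilon$. This maps the true label of any bus $i$ to $\hat x_i$. The resulting vectors form $H_j$.
\end{proof}

The ambiguity in Lemma \ref{lm:list} cannot be avoided. If $S$ is deaf, the ramps $r_j=-\sum_{k\in\bar S}B_{jk}s_k$ for $j\in S$ hide all of $\bar S$ from $S$.

Different buses may obtain different lists. We reconcile their decisions by the midpoint rule from the theory of approximate agreement \cite{dolev,midpoint}.

\begin{lemma}\label{lm:agree}
Suppose that any two deaf sets intersect. Let each bus store a number $v_j$, with a known bound $\osc v\le R$, and let $0<\epsilon\le R$. In a number of slots that depends only on $n,R,\epsilon$, the buses can compute numbers $z_j$ that are all within $\epsilon$ of one number $z\in[\min v,\max v]$.
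\end{lemma}
\begin{proof}
Apply Lemma \ref{lm:list} to $v$ with precision $\epsilon'\le R$. Bus $j$ computes
$$\underline v_j=\max_{y\in H_j}\min_ky_k,\quad \overline v_j=\min_{y\in H_j}\max_ky_k,\quad v_j'=\frac{\underline v_j+\overline v_j}{2}.$$
Since $\hat v\in H_j$, we have $\underline v_j\ge\min\hat v$ and $\overline v_j\le\max\hat v$. Any $y\in H_i$ and $y'\in H_j$ agree with $\hat v$ on two deaf sets, which share a bus $k$. Hence $\min y\le\hat v_k\le\max y'$, and so $\underline v_i\le\overline v_j$ for all $i,j$. It follows that $v'_j\in[\min v-\epsilon',\max v]$ and
$$v_i'-v_j'=\frac{(\underline v_i-\overline v_j)+(\overline v_i-\underline v_j)}2\le\frac{\osc v+\epsilon'}2\le R .$$
Repeat this round $l$ times, and call the result $(z_j)$. These numbers lie in $[\min v-l\epsilon',\max v]$ and differ by at most $2^{-l}R+\epsilon'$. Take $l$ with $2^{-l}R\le\epsilon/2$, take $\epsilon'=\epsilon/(2l+2)$, and let $z=\max\{z_1,\min v\}$.
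\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Let $\psi(y)=\max\{-1,\min\{1,y\}\}$. For a vector $x$ of marginal costs and a price $z$, define
$$s_j^z=-\delta\psi(x_j-z),\qquad m_x(z)=\sum_j\alpha_j\psi(x_j-z).$$
Let $\tilde e_j=\alpha_j(x_j-\alpha^\top x)$, so that $\one^\top\tilde e=0$. We first identify prices for which the command $s^z$ reduces a large error.

\begin{lemma}\label{lm:drift}
Suppose that one of the following holds.

a) $\gamma=\delta-\delta_c>0$ and $z=\alpha^\top x$.

b) $\gamma=\delta/4-\delta_c>0$ and $|m_x(z)|\le1/2$.

\noindent Then, for every ramp $r$,
\begin{equation}\label{eq:drift}
\tilde e^\top\big(s^z-\phi(r)\big)\le-\gamma\|\tilde e\|_1+\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $y_j=x_j-z$ and $\phi=\phi(r)$. Since $y\psi(y)\ge|y|-1$ for all real $y$,
\begin{equation}\label{eq:sat}
\sum_j\alpha_jy_js_j^z\le-\delta\sum_j\alpha_j|y_j|+\delta .
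\end{equation}

In case a), $\tilde e_j=\alpha_jy_j$. Since $\one^\top\tilde e=0$ and $\osc\phi\le2\delta_c$, we have $|\tilde e^\top\phi|\le\delta_c\|\tilde e\|_1$. Together with Eq.~(\ref{eq:sat}), this gives Eq.~(\ref{eq:drift}).

In case b), let $f=s^z+\delta m_x(z)\one-\phi$, so that $\alpha^\top f=0$. Then
\begin{align*}
\tilde e^\top(s^z-\phi)&=\tilde e^\top f=\sum_j\alpha_jy_jf_j\\
&\le-\big(\delta-\delta/2-2\delta_c\big)\sum_j\alpha_j|y_j|+\delta .
\end{align*}
The coefficient in parentheses is $2\gamma$. Since $\tilde e_j=\alpha_j(y_j-\alpha^\top y)$, we have $\|\tilde e\|_1\le2\sum_j\alpha_j|y_j|$. Eq.~(\ref{eq:drift}) follows.
\end{proof}

\begin{lemma}\label{lm:ach}
We have $\delta^*(G')\le\delta$ in each of the following cases.

a) $\delta>\delta_c$, and $V$ is the only deaf set.

b) $\delta>4\delta_c$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:slot}, it suffices to give a slotted strategy. We group the slots into frames, each with $N$ signaling slots followed by $T$ control slots. At the start of a frame, bus $j$ stores the scaled marginal cost $x_j=a_jq_j/T$, so that $\tilde e=e/T$. The constants $R\ge1$, $\epsilon\in(0,1]$, $N$, and $T$ are chosen below, in this order.

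\emph{Signaling slots.} Assume that $\osc x\le R$. We claim that the buses can compute numbers $z_j$ within $\epsilon$ of a price $z$ that satisfies the corresponding case of Lemma \ref{lm:drift}. The number $N$ of slots needed depends only on $n,R,\epsilon$. In both cases, the buses first apply Lemma \ref{lm:list} to $x$.

In case a), $H_j=\{\hat x\}$, and $z_j=\alpha^\top\hat x$ proves the claim.

In case b), let $\beta=2\delta_c/\delta<1/2$, and require $\epsilon\le1/2-\beta$. By Lemma \ref{lm:cut}, every deaf set has weight at least $1-\beta$. Hence any two deaf sets intersect. Moreover, $|m_y-m_{\hat x}|\le2\beta$ everywhere, for each $y\in H_j$. Bus $j$ forms the function
$$\mu_j(z)=\frac12\Big(\max_{y\in H_j}m_y(z)+\min_{y\in H_j}m_y(z)\Big).$$
Since $\hat x\in H_j$, the maximum lies in $[m_{\hat x},m_{\hat x}+2\beta]$ and the minimum lies in $[m_{\hat x}-2\beta,m_{\hat x}]$. Therefore,
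$$|\mu_j(z)-m_x(z)|\le\beta+\epsilon\le1/2,\qquad\forall z .$$
The function $\mu_j$ is continuous and goes from $1$ to $-1$. Let $v_j$ be its smallest zero. Then every $v_j$ belongs to
$$I=\{z:|m_x(z)|\le1/2\}.$$
As $m_x$ is monotone, $I$ is an interval. It is contained in $[\min x-1,\max x+1]$, so $\osc v\le R+2$. Lemma \ref{lm:agree} now gives numbers $z_j$ within $\epsilon$ of some $z\in I$. This proves the claim.

\emph{Control slots.} Bus $j$ commands $-\delta\psi(x_j-z_j)$ in all $T$ control slots. Let $r$ be the average ramp over these slots. By Eq.~(\ref{eq:slote}), the scaled error at the start of the next frame is
$$\tilde e'=\tilde e+Lg,\qquad g=s^z-\phi(r)+\zeta,$$
where $\zeta$ collects the price errors and the signaling slots:
\begin{equation}\label{eq:zeta}
\|\zeta\|_\infty\le\delta\epsilon+(\delta+2\delta_c)N/T .
\end{equation}

Let $W(\tilde e)=\frac12\tilde e^\top L^+\tilde e$, which is positive definite on vectors with zero sum. If $\|\zeta\|_\infty\le\gamma/2$, Lemma \ref{lm:drift} gives
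\begin{equation}\label{eq:lyap}
W(\tilde e')-W(\tilde e)=\tilde e^\top g+\tfrac12g^\top Lg\le-\tfrac\gamma2\|\tilde e\|_1+C_1,
\end{equation}
where $C_1=\delta+\max\{\frac12g^\top Lg:\|g\|_\infty\le\delta+2\delta_c+\gamma\}$. Define
$$W_0=C_1+\max\{W(\tilde e):\|\tilde e\|_1\le2C_1/\gamma\}.$$
Under Eq.~(\ref{eq:lyap}), $W$ does not increase if $\|\tilde e\|_1\ge2C_1/\gamma$, and $W(\tilde e')\le W_0$ otherwise. The condition $W\le W_0$ is therefore preserved.

\emph{Choice of constants.} The number $W_0$ does not depend on $R,\epsilon,N,T$. Choose $R\ge1$ so that $W(\tilde e)\le W_0$ implies $\osc x\le R$. Choose $\epsilon\le\gamma/(4\delta)$, also meeting the earlier requirements. This fixes $N$. Finally, choose $T$ so large that the right side of Eq.~(\ref{eq:zeta}) is at most $\gamma/2$.

Initially $W=0$. By induction, $W\le W_0$ at the start of every frame. Within a frame, $e$ changes by a bounded amount. Hence $e$ is uniformly bounded.
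\end{proof}

Case b) of Lemma \ref{lm:ach} gives $\delta^*\le4\delta_c$. If $G'$ is connected, $V$ is the only closed set, and case a) gives $\delta^*\le\delta_c$.

For the lower bound, let $\delta<\delta_c$ and $p(t)=tr$, where $r$ attains the maximum in Eq.~(\ref{eq:dc}). If the frequencies stay in the band, Eq.~(\ref{eq:inv}) gives
$$\osc(L^+e)=\osc\big(\theta-t\phi(r)\big)\ge2t(\delta_c-\delta).$$
By Eq.~(\ref{eq:ebound}), $\Err$ is unbounded. This completes the proof of Theorem \ref{th:main}. \hfill$\square$

\section{Control under partial communication}\label{sc:comm}
We now ask which communication failures actually widen the band. For a closed set $S\ne V$, define
$$d(S)=\min_{j\in S}\frac{\rho_j}{B(j,\bar S)},\qquad w(S)=\big\|L_{\bar S\bar S}^{-1}\,\rho_{\bar S}\big\|_\infty ,$$
where $\rho_j/0=\infty$. Both are finite because $G$ is connected. The set $S$ is deaf exactly when $\delta\le d(S)$. The number $w(S)$ is the band that $\bar S$ needs in order to pass its own ramps to $S$ when $S$ does not react. Let
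$$\underline\delta=\max_S\min\{d(S),w(S)\},\qquad\overline\delta=\max_Sd(S),$$
where the maxima are over closed sets $S\ne V$, and are zero if there are none.

\begin{theorem}\label{th:comm}
In the model of Section \ref{sc:model}, for every $G'$,
$$\max\{\delta_c,\underline\delta\}\le\delta^*(G')\le\max\{\delta_c,\overline\delta\}.$$
\end{theorem}

The lower bound, like Theorem \ref{th:linear} below, uses the indistinguishability method of distributed computing \cite{flm}.

\begin{proof}
The upper bound is case a) of Lemma \ref{lm:ach}, and $\delta^*\ge\delta_c$ is part of Theorem \ref{th:main}. It remains to rule out a band $\delta<\min\{d(S),w(S)\}$. Suppose that a controller keeps the frequencies in this band for all admissible loads. Write $U=\bar S$, and consider the two closed-loop trajectories generated by
\begin{align*}
\dot p_j&=\pm\rho_j,&&j\in U,\\
\dot p_j&=-\sum_{k\in U}B_{jk}\,\delta\psi(\omega_k/\delta),&&j\in S .
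\end{align*}
Since $\delta\le d(S)$, each resulting $p(\cdot)$ is an admissible load. By uniqueness, it produces the same trajectory when it is applied as a fixed function of time. Thus $|\omega_k|\le\delta$, the saturation is inactive, and $p_S=L_{SU}\theta_U$.

The buses in $S$ then obey Eq.~(\ref{eq:swing}) as if $p_S$ and $\theta_U$ were zero. By well-posedness, $\theta_S$ and $q_S=L_{SS}\theta_S$ are the same on both trajectories. Let $\Delta$ denote the value under the plus sign minus the value under the minus sign. We have $\Delta q_S=0$ and $\Delta q_U=L_{UU}\Delta\theta_U-2t\rho_U$. Since $\|\Delta\theta_U\|_\infty\le2t\delta$,
$$\|L_{UU}^{-1}\Delta q_U\|_\infty\ge2t\big(w(S)-\delta\big).$$
For $j\in S$ and $k\in U$, the identity $a_kq_k-a_jq_j=a_ke_k-a_je_j$ gives $a_k\Delta q_k=a_k\Delta e_k-a_j\Delta e_j$. Hence, at each time $t$, one of the two trajectories has $\|e(t)\|_\infty\ge ct$, for a constant $c>0$ independent of the controller. By Eq.~(\ref{eq:ebound}), the band is not feasible.
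\end{proof}

The two bounds meet on grids of large diameter. Let $b$ be the smallest line susceptance, let $\hat B=\max_jL_{jj}$, and let $\diam G$ be the diameter in hops.

\begin{corollary}\label{co:large}
If
$$\diam G\ge2\,\frac{\hat B}{b}\cdot\frac{\max_j\rho_j}{\min_j\rho_j},$$
then $\delta^*(G')=\delta_c$ for every $G'$, including the network with no links.
\end{corollary}
\begin{proof}
Some line leaves each closed $S\ne V$, so $\overline\delta\le\max_j\rho_j/b$. Let $f_j$ be the hop distance from one end of a diameter to bus $j$, multiplied by $\min_k\rho_k/\hat B$. Then $r=Lf$ is a ramp with zero sum, and $\phi(r)$ equals $f$ up to a constant. Therefore,
$$\delta_c\ge\frac{\diam G\cdot\min_j\rho_j}{2\hat B}\ge\overline\delta ,$$
and Theorem \ref{th:comm} applies.
\end{proof}

If the degrees, the ratios of susceptances, and the ratios of ramp limits are bounded, the condition holds for all sufficiently large $n$. On such grids, communication does not narrow the band at all.

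The bounds also meet on radial grids with equal ramp limits.

\begin{corollary}\label{co:tree}
Let $G$ be a tree with $\rho_j=\rho_0$ for all $j$. Let $G'$ be obtained from $G$ by the failure of one or more links, and let $\ell$ be a line of smallest susceptance $b'$ among those whose links have failed. Then
$$\delta^*(G')=\max\{\delta_c,\rho_0/b'\}\le2\delta_c .$$
If $\ell$ does not end at a leaf, then $\delta^*(G')=\delta_c$.
\end{corollary}
\begin{proof}
Every line that leaves a closed set has a failed link, so $\overline\delta\le\rho_0/b'$. Let $S$ be one side of $\ell$. It is closed, and $d(S)=\rho_0/b'$. Summing the equations $L_{\bar S\bar S}f=\rho_{\bar S}$ shows that $f$ equals $|\bar S|\rho_0/b'$ at the end of $\ell$ in $\bar S$. Thus $w(S)\ge d(S)$, and $\underline\delta=\overline\delta=\rho_0/b'$. Finally, Eq.~(\ref{eq:cut}) gives $\rho_0\min\{|S|,|\bar S|\}\le2\delta_cb'$, which proves the remaining claims.
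\end{proof}

Zhang and Modiano \cite{zm} found that their controller suffers most from link failures along weak lines. In the setting of Corollary \ref{co:tree}, the same holds for the best possible controller, and only the weakest affected line counts.

\section{Limits of integral control}\label{sc:linear}
Our controller never stops signaling, even when the loads ramp steadily. Some behavior of this kind is necessary. For $0\le\kappa\le1/2$, let $\omega^\kappa$ be the frequency trajectory under the load $p(t)=\kappa t\rho$.

\begin{theorem}\label{th:linear}
In the model of Section \ref{sc:model}, let $G'$ be disconnected and let $S\ne V$ be closed. Suppose that a controller keeps $\Err$ bounded along each admissible load. Then, for all $\kappa\ne\kappa'$ in $[0,1/2]$,
\begin{equation}\label{eq:sep}
\sup_t\|\omega^\kappa(t)-\omega^{\kappa'}(t)\|_\infty>\tfrac12\min\{d(S),d(\bar S)\}.
\end{equation}
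In particular:

1) if the controller is linear, possibly time-varying, then $\omega^\kappa$ is unbounded for every $\kappa>0$;

2) for any such controller, $\omega^\kappa$ is continuous and convergent for at most countably many $\kappa$.
\end{theorem}
\begin{proof}
Suppose that Eq.~(\ref{eq:sep}) fails. Let $(\theta,u,p)$ and $(\theta',u',p')$ be the two trajectories, and write $U=\bar S$. Define $\theta''=(\theta_S,\theta'_U)$, $u''=(u_S,u'_U)$, and
\begin{align*}
p''_S&=p_S+L_{SU}(\theta'_U-\theta_U),\\
p''_U&=p'_U+L_{US}(\theta_S-\theta'_S).
\end{align*}
Substitution shows that Eq.~(\ref{eq:swing}) holds. No communication link joins $S$ to $U$, so the control laws hold as well. At bus $j$, each of the two terms of $p''_j$ changes at a rate of at most $\rho_j/2$. Thus $p''$ is admissible, and $u''$ is the response to it.

Take $j\in S$ and $k\in U$. Bounded error on the first two trajectories gives
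$$a_ju''_j-a_ku''_k=(\kappa'-\kappa)\rho(V)\,t+O(1).$$
Bounded error on the third requires the left side to be bounded. This contradiction proves Eq.~(\ref{eq:sep}).

For a linear controller, $\omega^\kappa=2\kappa\,\omega^{1/2}$. If $\omega^{1/2}$ were bounded, nearby values of $\kappa$ would violate Eq.~(\ref{eq:sep}). This proves 1). The continuous functions on $[0,\infty)$ that have a finite limit form a separable space under the supremum norm. A uniformly separated subset of this space is countable, which proves 2).
\end{proof}

For quadratic costs, the decentralized, partially communicating, and delayed controllers of \cite{zm} are all linear, as is the leaky integral controller. None of them makes any band feasible when $G'$ is disconnected. Within the linear class, the loss from missing communication is thus unbounded, whereas over all controllers it is at most a factor of four.

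\section{Examples}\label{sc:ex}
All values below are derived analytically. In each example, there are no communication links, every line has susceptance $b$, and every bus has ramp limit $\rho_0$.

\subsection{Two buses}
Eq.~(\ref{eq:phi}) gives $\phi_1-\phi_2=(\alpha_2r_1-\alpha_1r_2)/b$, so $\delta_c=\rho_0/(2b)$. By Corollary \ref{co:tree}, $\delta^*=\rho_0/b=2\delta_c$.

For comparison, take equal costs and the integral control $\dot u_j=-h\omega_j/a_j$ of \cite{zm}. Under $p=(\rho_0t,\rho_0t)$, the frequencies tend to $2\rho_0/h$. A band $\delta$ therefore requires $h\ge2\rho_0/\delta$. Under $p=(\rho_0t,-\rho_0t)$, the optimal dispatch is zero, while
$$|u_j|=\frac{h}{h+4b}\,\rho_0t+O(1).$$
The misplaced power is asymptotically at least a fraction $\rho_0/(\rho_0+2b\delta)$ of the load change. For a band just above $\delta^*$, this is about one third. Our controller holds the same band and misplaces only a bounded amount.

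\subsection{Complete graphs}
Let $n$ be even and let the costs be equal. Then $\phi_i-\phi_j=(r_i-r_j)/(nb)$, so $\delta_c=\rho_0/(nb)$. A set $S$ of $n/2$ buses has $d(S)=w(S)=2\rho_0/(nb)$. Theorems \ref{th:main} and \ref{th:comm} give
$$2\delta_c\le\delta^*\le4\delta_c .$$
The set of all buses but one is deaf for every $\delta\le\rho_0/b=n\delta_c$. A scheme that delivers the message of an individual bus would therefore need a band $n$ times wider than $\delta_c$. For $4\delta_c<\delta\le n\delta_c$, no bus can reliably send one bit, and yet the grid can track the economic dispatch.

\subsection{Rings and lattices}
A ring has $\hat B=2b$, and a square lattice has $\hat B\le4b$. By Corollary \ref{co:large}, $\delta^*=\delta_c$ on every ring with at least 8 buses and on every $k\times k$ lattice with $k\ge5$, for arbitrary cost coefficients.

\section{Conclusion}\label{sc:concl}
We measured the value of communication by the frequency band needed to follow ramp-limited loads with bounded dispatch error. In the DC model with quadratic costs, unconstrained control at every bus, exact measurements, known parameters, and a common clock, this value is at most a factor of four on every grid. It is at least two on some grids, and it is one under the diameter condition of Corollary \ref{co:large}. With disconnected communication, these bands require nonlinear control.

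The best universal factor lies between two and four, and remains open. It also remains open whether a constant factor can be attained with polynomially many signaling slots, or when some buses have no controllable injection.

\end{document}
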